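# Cost Function Dependent Barren Plateaus from a Single Averaging Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerezo, Sone, Volkoff, Cincio and Coles showed that the trainability of a shallow alternating layered circuit depends on the locality of its cost. Global costs have exponentially small gradients, while local costs keep inverse-polynomial gradients up to logarithmic depth. We give a short proof of both results, for arbitrary input states and for any prescribed parameter. It uses one elementary rule, that a 2-design block averages squared Pauli coefficients, applied first to the state and then to its derivative. We obtain the local lower bound with its original constant, and a stronger form of the upper bound for projectors that holds at every depth. The published upper bound for traceless global observables is false as stated. We give a six-qubit counterexample and prove a corrected bound.

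## INTRODUCTION

A variational quantum algorithm can be trained efficiently only if the gradient of its cost can be resolved with a reasonable number of measurements. McClean *et al.* [1] found that this fails for deep random circuits, whose gradients are exponentially small in the number of qubits $n$. Such a landscape is called a barren plateau.

Cerezo *et al.* [2] treated shallow circuits made of local 2-designs. Their Theorem 1 bounds the gradient variance from above for global observables. Their Theorem 2 bounds it from below for local observables, in terms of the marginals of an arbitrary input state. The proofs expand the variance over four bitstrings and integrate the resulting tensor networks with the Weingarten calculus, using a lemma with 21 cases and computer algebra.

Simpler treatments of related statements have since appeared. Uvarov and Biamonte [3] obtained a lower bound for the input $|\boldsymbol 0\rangle$ by following Pauli strings through the circuit, and Zhang, Liu and Zhang [4] gave bounds in terms of paths for general architectures. Napp [5] used the random walk of Ref. [6] to bound the cost variance, and through it the norm of the whole gradient, again for the input $|\boldsymbol 0\rangle$. Letcher, Woerner and Zoufal [7] replaced the 2-designs by Clifford gates and Pauli rotations. For general inputs, Crognaletti, Grossi and Bassi [8] bounded the cost variance from below with transfer matrices, and Li *et al.* [9] bounded it from above with purities. To our knowledge, none of these works recovers Theorem 2 of Ref. [2], which combines a prescribed parameter, an arbitrary input and a sum over all intervals in a light cone.

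Here we derive both results from one lemma. We follow the derivative of the state through the circuit in the same way as the state itself, and record only the total Pauli weight inside a set of qubits. All quantities are nonnegative, so unwanted terms can be dropped. The parts of the circuit before and after the trained gate are then linked by a single number.

The individual ingredients are known. The averaging rule underlies the Markov chains of Refs. [10, 11]. The decoupling of Pauli terms, the count of anticommuting strings and the use of one causal path appear in Ref. [3]. Equation (11) below is a form of the purity recursion of Refs. [6, 12], and the counting in our upper bound is the block version of that in Ref. [9]. Our contribution is to combine them into a short proof of the full statements, and to correct the one case that is false.

## RESULTS

### Warm-up example

Split $n=m\xi$ qubits into subsystems $S_1,\dots,S_\xi$ of dimension $d=2^m$. For a Pauli string $P$, let $|P|$ be the number of subsystems on which $P$ is nontrivial. Prepare $|\boldsymbol 0\rangle$, apply one random block to each subsystem, and let the cost $C$ be the expectation value of $O=\sum_P o_PP$.

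In a pure state of $S_k$, the squared expectation values of the $d^2-1$ nontrivial strings add up to $d-1$. A random block shares this total equally, leaving $1/(d+1)$ to each string. Differentiating with respect to an angle $\theta^\nu$ in the block on $S_w$ multiplies the total on $S_w$ by

$$\kappa=\frac{d^2}{2(d^2-1)}.$$

Under the assumptions of the next subsection, this gives an exact formula.

*Proposition 1.* For one layer and the input $|\boldsymbol 0\rangle$,

$$\operatorname{Var}[\partial_\nu C]=\kappa\sum_{P\text{ nontrivial on }S_w}\frac{o_P^2}{(d+1)^{|P|}}.\tag{1}$$

A string confined to $S_w$ thus contributes a constant, and a string with $|P|=\xi$ contributes an exponentially small amount.

### General framework

We work in the setting of Ref. [2]. The cost is

$$C=\operatorname{Tr}[OV(\boldsymbol\theta)\rho V^\dagger(\boldsymbol\theta)],$$

where $\rho$ is any $n$-qubit state and $O=\sum_Po_PP$ is Hermitian. The block size $m$ is even and fixed. We divide the chain into *sites* $1,\dots,2\xi$ of $m/2$ qubits each, so that $S_k=\{2k-1,2k\}$.

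The alternating layered ansatz $V$ has $L$ layers. Layer $t$ has one block on each pair of sites $\{x,x+1\}$ with

$$x\equiv L-t+1\pmod 2,\tag{2}$$

so the last layer acts on the subsystems $S_k$. Independent gates on the idle end sites may be allowed, since they can be absorbed into the next block.

The angle $\theta^\nu$ belongs to a block $W$ in layer $l$, which acts on $S_w=\{s,s+1\}$. We have

$$W=W_{\rm A}W_{\rm B},\qquad \partial_\nu W=-\tfrac i2W_{\rm A}\sigma_\nu W_{\rm B},$$

where $\sigma_\nu$ is a nontrivial Pauli string. As in Ref. [2], the unitaries $W_{\rm A}$, $W_{\rm B}$ and the other blocks are independent 2-designs. That is, each reproduces the Haar average of every polynomial of degree at most two in its entries and at most two in their conjugates. We write $\langle\cdot\rangle$ for the average over all of them.

The forward light cone of $W$ at the output, and its backward light cone at the input, consist of the sites in the intervals

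$$\mathcal L=[s-(L-l),\,s+1+(L-l)],\qquad \mathcal L_{\rm B}=[s-(l-1),\,s+1+(l-1)].$$

For a Hermitian matrix $M$ of dimension $d_M$, put

$$\epsilon(M)=\operatorname{Tr}[M^2]-\operatorname{Tr}[M]^2/d_M.$$

### Main results

The first theorem applies in particular to global observables

$$O=c_0I+\sum_{i=1}^Nc_i\,\widehat O_{i1}\otimes\cdots\otimes\widehat O_{i\xi},\tag{3}$$

where $\widehat O_{ik}$ is a Hermitian operator on $S_k$.

*Theorem 1.* Let $\lambda=d/(d^2-1)$. For every observable, input state and depth,

$$\operatorname{Var}[\partial_\nu C]\le\frac12\sum_{P\ne I}o_P^2\,\lambda^{|P|}.\tag{4}$$

For $O$ of the form (3), this gives the following bounds.

(i) If $N=1$ and each $\widehat O_{1k}$ is a projector of rank $r_k$, then, with $R=\prod_kr_k^2$,

$$\operatorname{Var}[\partial_\nu C]\le\frac12\left(\frac2{d^2}\right)^{\xi}c_1^2R.\tag{5}$$

(ii) If $\operatorname{Tr}[\widehat O_{ik}]=0$ and $\operatorname{Tr}[\widehat O_{ik}^2]\le d$ for all $i,k$, then

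$$\operatorname{Var}[\partial_\nu C]\le\frac12\,\lambda^{\xi}\Big(\sum_i|c_i|\Big)^2.\tag{6}$$

Since $\lambda<2/d$ and $(2/d)^\xi=2^{-(1-1/m)n}$, a barren plateau follows.

*Corollary 1.* Suppose that $c_1^2R\in\mathcal O(2^n)$ in case (i), or that $\sum_i|c_i|\in\mathcal O(\operatorname{poly}(n))$ in case (ii). Then $\operatorname{Var}[\partial_\nu C]\in\mathcal O(2^{-(1-1/m)n})$, whatever the number of layers.

Let us compare this with Ref. [2]. In our notation, the bound stated there for case (i) is

$$\frac{d^2}{d^2-1}\left(\frac{d^2}2\right)^{L-l}\left(\frac8{3d^2}\right)^{\xi}c_1^2R,$$

and it follows at once from (5).

The bound stated there for case (ii) is

$$2d^{2(L-l+1)}\left(\frac{16}{9d^3}\right)^{\xi}\sum_{i,j}c_ic_j,$$

and **this bound is false**. Take $L=1$, the input $|\boldsymbol 0\rangle$ and $O=Z^{\otimes n}$. By (1), the variance is $\kappa(d+1)^{-\xi}$. For $m=2$ and $n=6$ this equals $8/1875$, while the claimed bound is $1/1458$. The ratio grows exponentially with $n$ for every $m\ge2$.

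The discrepancy arises in Supplementary Note 7 of Ref. [2], where the factor $1/(d^2-1)$ of each last-layer block outside the light cone is counted twice. With the duplicate removed, the expression obtained there for $N=1$ becomes $2d^2(d^2-1)^{L-l-1}\lambda^\xi c_1^2$, which (6) improves. Little further improvement is possible: $\lambda<1/(d-1)$, and (1) rules out any base below $1/(d+1)$.

The range $N\in\mathcal O(2^n)$ in Corollary 1(ii) of Ref. [2] must also be restricted. By (1), a sum of $2^n$ distinct strings with $|P|=\xi$ has variance $\kappa\,(d/(d+1))^\xi$, which is not $\mathcal O((2/d)^\xi)$.

The second theorem concerns $m$-local observables

$$O=c_0I+\sum_{i=1}^Nc_i\widehat O_i,\tag{7}$$

where the $\widehat O_i$ are distinct nontrivial Pauli strings, each supported within two neighboring sites. Regarded as an operator on those two sites, each has $\epsilon(\widehat O_i)=d$.

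*Theorem 2.* Let $O$ have the form (7). Let $i_{\mathcal L}$ be the set of $i$ for which $\widehat O_i$ is supported in $\mathcal L$, and let $\rho_{k,k'}$ be the marginal of $\rho$ on $S_k\cup\dots\cup S_{k'}$. Then $\operatorname{Var}[\partial_\nu C]\ge G_n(L,l)$, where

$$G_n(L,l)=\frac{d^{\,l+1}}{2(d^2-1)^2(d+1)^{L+l}}\sum_{i\in i_{\mathcal L}}\ \sum_{\substack{k\le k'\\S_k,S_{k'}\subseteq\mathcal L_{\rm B}}}c_i^2\,\epsilon(\rho_{k,k'})\,\epsilon(\widehat O_i).\tag{8}$$

This is Theorem 2 of Ref. [2], with the same constant. We have made two necessary conventions explicit. Equal strings must be combined, since otherwise they could cancel. Also, lying in a light cone must mean being contained in it. For example, let $L=1$ and let $\rho$ be pure on $S_w$ and maximally mixed elsewhere. A string that is nontrivial both inside and outside $S_w$ then has identically zero expectation value.

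For fixed $m$ the prefactor in (8) is $2^{-\mathcal O(L)}$, so we recover the trainability statement of Ref. [2].

*Corollary 2.* If $L\in\mathcal O(\log n)$ and some summand in (8) is in $\Omega(1/\operatorname{poly}(n))$, then so is $\operatorname{Var}[\partial_\nu C]$. If $L\in\mathcal O(\operatorname{poly}(\log n))$ and some summand is in $\Omega(2^{-\operatorname{poly}(\log n)})$, then so is $\operatorname{Var}[\partial_\nu C]$.

## DISCUSSION

Both theorems describe how a bounded amount of Pauli weight is shared. A global string shares its weight equally with exponentially many others. The last layer alone enforces this, so the depth does not enter Theorem 1. A local string is joined to $W$, and $W$ to the input, through intervals. An interval has only two ends, so each layer costs only a constant factor.

The proof needs no Weingarten formula, no operators on two copies of the system, and no comparison between cost variance and gradient variance. It also shows where the hypotheses are used. Theorem 1 needs only a final layer of independent 2-designs. Theorem 2 uses the one-dimensional arrangement of the blocks. Its proof applies equally to a ring, as long as the light cones do not close up ($L<\xi$).

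## METHODS

This section contains the complete proofs. We establish the averaging rule and apply it to the derivative, and then prove Theorem 2 and Theorem 1.

### Computing averages over $V$

For a random Hermitian operator $X$, define the *weight* of a Pauli string $P$ and the *total weight* in a set of sites $A$ by

$$\omega(P)=\big\langle\operatorname{Tr}[PX]^2\big\rangle,\qquad T(A)=\sum_{P\ne I,\ \operatorname{supp}P\subseteq A}\omega(P).$$

The function $T$ increases with $A$. If $X_A$ is the partial trace of $X$ onto $A$, orthogonality of the Pauli strings gives

$$T(A)=d^{|A|/2}\langle\epsilon(X_A)\rangle.\tag{9}$$

*Lemma 1.* Let $U$ be a 2-design on a pair of sites $B=\{x,y\}$, independent of $X$. Use primes for the quantities associated with $X'=UXU^\dagger$.

(a) If $P$ is nontrivial on $B$, then $\langle\operatorname{Tr}[PX']\rangle=0$. If $P$ and $Q$ differ on $B$, then $\langle\operatorname{Tr}[PX']\operatorname{Tr}[QX']\rangle=0$.

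(b) If $P$ is trivial on $B$, then $\omega'(P)=\omega(P)$. Otherwise, $\omega'(P)$ is the mean of $\omega$ over the $d^2-1$ strings that are nontrivial on $B$ and agree with $P$ outside $B$.

(c) If $A$ contains both sites of $B$ or neither, then $T'(A)=T(A)$. If $x\in A$ and $y\notin A$, then

$$T'(A)=\frac{d\,T(A\setminus\{x\})+T(A\cup\{y\})}{d+1}.\tag{10}$$

*Proof.* Only moments of order at most two occur, so we may take $U$ to be Haar distributed. The law of $X'$ is then invariant under conjugation by any fixed unitary on $B$.

(a) Let $P_B$ and $Q_B$ be the factors of $P$ and $Q$ on $B$. Conjugate by a Pauli string that anticommutes with $P_B$ in the first case, and with $P_BQ_B$ in the second. The average changes sign, so it vanishes.

(b) The first claim is clear. All nontrivial strings on $B$ have the same spectrum and are therefore unitarily equivalent, so the $d^2-1$ strings in question have equal weights $\omega'$. Conjugation by $U$ is an orthogonal map of their real span, so it preserves the sum of their weights.

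(c) The first claim follows by summing (b). For the second, consider the strings supported in $A\cup\{y\}$ that are nontrivial on $B$. Their total weight is $T(A\cup\{y\})-T(A\setminus\{x\})$, both before and after $U$. By (b), a fraction $(d-1)/(d^2-1)=1/(d+1)$ of it ends up on strings that are trivial on $y$. Adding the unchanged weight $T(A\setminus\{x\})$ gives (10). ∎

In terms of $e(A)=d^{-|A|/2}T(A)$, Eq. (10) takes the symmetric form

$$e'(A)=\eta\,\big[e(A\setminus\{x\})+e(A\cup\{y\})\big],\qquad\eta=\frac{\sqrt d}{d+1}.\tag{11}$$

### Variance of the partial derivative

For $0\le t<l$, let $X_t$ be the state after $t$ layers. For $t\ge l$, let $X_t$ be the *derivative* of that state with respect to $\theta^\nu$. Write $\omega_t$, $T_t$ and $e_t$ for the associated quantities. Every block other than $W$ acts on this sequence by conjugation. The block $W$ acts by conjugation with $W_{\rm B}$, then by $X\mapsto-\frac i2[\sigma_\nu,X]$, and then by conjugation with $W_{\rm A}$.

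Since $\operatorname{Tr}X_L=0$, we have $\partial_\nu C=\sum_{P\ne I}o_P\operatorname{Tr}[PX_L]$. The circuit ends with independent 2-designs on $S_1,\dots,S_\xi$, one of which is $W_{\rm A}$ if $l=L$. They commute, so any one of them may be regarded as the last. By Lemma 1(a), the terms of the sum are centered and uncorrelated. Hence

$$\operatorname{Var}[\partial_\nu C]=\sum_{P\ne I}o_P^2\,\omega_L(P).\tag{12}$$

Next consider the passage through $W$. After $W_{\rm B}$, every nontrivial string supported in $S_w$ has weight $T_{l-1}(S_w)/(d^2-1)$. The commutator replaces $\operatorname{Tr}[PX]$ by $\operatorname{Tr}[\widetilde PX]$, where $\widetilde P=-\frac i2[P,\sigma_\nu]$. Half of the $d^2$ strings on $S_w$ commute with $\sigma_\nu$, and for these $\widetilde P=0$. For the other half, $\widetilde P$ is a nontrivial string on $S_w$, up to a sign. Finally, $W_{\rm A}$ preserves the total weight in $S_w$. Therefore

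$$T_l(S_w)=\kappa\,T_{l-1}(S_w).\tag{13}$$

*Proof of Proposition 1.* Here $X_1$ is a tensor product of independent factors, so weights multiply, and $T_0(S_k)=d-1$ for each $k$. By Lemma 1(b), a subsystem $S_k\ne S_w$ contributes $1$ if $P$ is trivial there and $1/(d+1)$ otherwise. The factor on $S_w$ is traceless, so by (13) it contributes $0$ or $\kappa/(d+1)$, respectively. Now apply (12). ∎

### Proof of Theorem 2

**From $W$ to the observable.** We first show that, for each $i\in i_{\mathcal L}$,

$$\omega_L(\widehat O_i)\ge u:=\frac{T_l(S_w)}{(d^2-1)(d+1)^{L-l+1}}.\tag{14}$$

Suppose that a block $B$ in layer $t$ receives a site $x$ directly from a block $B'$ in layer $t'\ge l$. By monotonicity and Lemma 1(c),

$$T_t(B)=T_{t-1}(B)\ge T_{t'}(\{x\})=\frac{T_{t'}(B')}{d+1}.$$

A block $B=\{z,z+1\}$ of layer $t$ with $|z-s|\le t-l$ lies in the forward light cone, and is reached from $W$ in at most $t-l$ such steps. By Lemma 1(b), every nontrivial string $P$ supported in this block therefore has

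$$\omega_t(P)=\frac{T_t(B)}{d^2-1}\ge(d+1)^{L-t+1}u.\tag{15}$$

If $\widehat O_i$ is supported in a single $S_k$, then (15) with $t=L$ proves (14).

Otherwise its support is $B=\{2k,2k+1\}\subseteq\mathcal L$. Then $|2k-s|\le L-l$, and the parity condition (2) for $s$ makes this inequality strict. So (15) applies to $B$ with $t=L-1$. By Lemma 1(b), applied to $S_k$ and $S_{k+1}$, the weight $\omega_L(\widehat O_i)$ is the mean of $\omega_{L-1}$ over $(d^2-1)^2$ strings. These include the $(d-1)^2$ strings with support exactly $B$, each of weight at least $(d+1)^2u$. This proves (14).

**From the input to $W$.** Let $E$ be the sum of $\epsilon(\rho_{k,k'})$ over the pairs $(k,k')$ in (8). We show that

$$T_{l-1}(S_w)\ge\eta^{2(l-1)}E.\tag{16}$$

To treat the ends of the chain together with the bulk, we allow $A$ to be any finite set of integers. Integers outside $[1,2\xi]$ count toward $|A|$ but carry no qubits. Call any pair of integers $\{x,x+1\}$ satisfying (2) a *brick* of layer $t$. For $1\le t\le l$, the interval

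$$K_t=[s-(l-t),\,s+1+(l-t)]$$

is a union of such bricks. Let $\mathcal I_t$ be the family of intervals in $K_t$ that are unions of bricks of layer $t$ and meet the chain. Put

$$\Sigma_t=\sum_{A\in\mathcal I_t}e_{t-1}(A),\qquad\text{so that}\qquad\Sigma_l=T_{l-1}(S_w)/d.$$

Let $2\le t\le l$. An interval $[a,b]\in\mathcal I_t$ cuts exactly two bricks of layer $t-1$, namely $\{a-1,a\}$ and $\{b,b+1\}$. If such a brick carries a block, Eq. (11) applies. If it does not, then its outer point lies off the chain, because $[a,b]$ meets the chain. Adding that point leaves $T$ unchanged, so by monotonicity (10) and (11) hold with $\ge$. Treating the two ends in turn gives

$$e_{t-1}([a,b])\ge\eta^2\sum_{\alpha,\beta=\pm1}e_{t-2}([a+\alpha,b+\beta]),\tag{17}$$

where an empty interval contributes zero.

Every $[a',b']\in\mathcal I_{t-1}$ occurs on the right of (17) for $[a,b]=[a'-1,b'+1]\cap K_t$. This interval belongs to $\mathcal I_t$. Indeed, it is a union of bricks of layer $t$, and the intervals $[a'-1,b'+1]$, $K_t$ and $[1,2\xi]$ meet pairwise and so share a point. Summing (17) over $\mathcal I_t$ therefore gives $\Sigma_t\ge\eta^2\Sigma_{t-1}$, and hence $\Sigma_l\ge\eta^{2(l-1)}\Sigma_1$.

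Now let $A=S_k\cup\dots\cup S_{k'}\subseteq\mathcal L_{\rm B}=K_1$. By (9), $e_0(A)=\epsilon(\rho_{k,k'})$. If $L$ is odd, then $A\in\mathcal I_1$. If $L$ is even, extending $A$ by one integer at each end gives a member of $\mathcal I_1$, on which $e_0$ is at least $e_0(A)/d$. Distinct pairs $(k,k')$ give distinct members. In both cases $\Sigma_1\ge E/d$, which proves (16).

**Conclusion.** Combining (12), (14), (13) and (16), we obtain

$$\operatorname{Var}[\partial_\nu C]\ge\frac{\kappa\,\eta^{2(l-1)}E}{(d^2-1)(d+1)^{L-l+1}}\sum_{i\in i_{\mathcal L}}c_i^2=\frac{d^{\,l+1}E}{2(d^2-1)^2(d+1)^{L+l-1}}\sum_{i\in i_{\mathcal L}}c_i^2.$$

Since $\epsilon(\widehat O_i)=d$, the right-hand side equals $\frac{d+1}{d}\,G_n(L,l)$. ∎

### Proof of Theorem 1

The unitaries $U_\pm=(I\mp i\sigma_\nu)/\sqrt2$ satisfy the parameter-shift identity [13]

$$-\tfrac i2[\sigma_\nu,X]=\tfrac12\big(U_+XU_+^\dagger-U_-XU_-^\dagger\big).$$

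Thus $X_L$, and each of its marginals, is half the difference of two states. For any two states, $\operatorname{Tr}[(\tau_+-\tau_-)^2]\le\operatorname{Tr}\tau_+^2+\operatorname{Tr}\tau_-^2\le2$. Equation (9) then gives $T_L(A)\le\frac12d^{|A|/2}$ for every set of sites $A$.

Given $P\ne I$, let $A$ be the union of the subsystems $S_k$ on which $P$ is nontrivial. By Lemma 1(b), the $(d^2-1)^{|P|}$ strings that are nontrivial on exactly these subsystems have equal weight. Hence

$$(d^2-1)^{|P|}\,\omega_L(P)\le T_L(A)\le\tfrac12d^{|P|}.$$

Substituting in (12) proves (4).

(i) For a product of projectors, the sum in (4) factorizes once the nonnegative term with $P=I$ is included. A projector of rank $r\ge1$ on $S_k$ has identity coefficient $r/d$, and its other squared Pauli coefficients add up to $r(d-r)/d^2$. Its factor is therefore

$$\frac{r^2}{d^2}+\lambda\,\frac{r(d-r)}{d^2}\le\frac{2r^2}{d^2},$$

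because $\lambda(d-r)\le1\le r$. Taking the product over $k$ gives (5). If some rank is zero, the cost is constant.

(ii) Every factor is traceless, so every string occurring in $O-c_0I$ has $|P|=\xi$. Each tensor product in (3) has Hilbert–Schmidt norm at most $2^{n/2}$. The triangle inequality gives

$$\sum_{P\ne I}o_P^2=2^{-n}\operatorname{Tr}[(O-c_0I)^2]\le\Big(\sum_i|c_i|\Big)^2,$$

and (6) follows from (4). ∎
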